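# Context-Dependent Kernels and the Limits of Elastic Matching on Random Textures

Claude

*Autonomous unpublished manuscript*

## Abstract

Local descriptors are often too ambiguous to be matched one at a time, and spatial context is the usual remedy. When an object deforms, its context deforms with it, and it is not clear how much ambiguity context can still remove.

We answer this question for lattice objects of side $n$ and dimension $d$ whose descriptors are independent random signs. Corresponding descriptors have correlation $\rho$. The deformation is any injective Lipschitz map chosen independently of the descriptors, and part of the object may be occluded. If object and scene have the same dimension, *every* $\rho>0$ suffices: a polynomial-time algorithm built on a context-dependent Mercer kernel locates the visible points, except for a small fraction of the object, within a distance $R$ that does not depend on $n$. For a fixed Lipschitz bound above a dimensional constant, the best possible $\log R$ as $\rho\to0$ is $\rho^{-2+o(1)}$ for strings, $\rho^{-2}(\log 1/\rho)^{-1+o(1)}$ for images, and of order $\rho^{-4/d}$ for $d\ge3$. These lower bounds hold for all algorithms and use an arbitrarily small fraction of occlusion. For such Lipschitz bounds, if the scene has higher dimension than the object, recognition is impossible below a constant value of $\rho$.

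## 1. Introduction

Matching two constellations of local features is a basic step in object recognition. It draws on two sources of evidence: corresponding points look alike, and neighboring points move together. Sahbi, Audibert, Rabarisoa and Keriven [17] combined the two in a *context-dependent kernel*, which multiplies the similarity of two points by an increasing function of the similarities between their neighbors. They proved that this kernel is Mercer and observed that it corrects false matches on repeated structures. Hierarchical methods such as [16] use a similar principle.

Two families of theoretical results bear on this principle. In the first, the correspondence is an arbitrary hidden matching. It is recovered either from descriptors that nearly identify individual points [10, 13] or from a random neighborhood graph [11]. Neither source of information is available on a regular lattice with weak descriptors.

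The second family concerns hidden paths. Arias-Castro, Candès, Helgason and Zeitouni [1] plant a directed path of length $n$ in a plane of independent Gaussian noise. They show that a mean shift much larger than $(\log n)^{-1/2}$ is detectable, and that a shift slightly smaller than $(\log n)^{-1}$ is not. Their lower bound uses the unpredictable paths of [5, 12]. Chatterjee and Zeitouni [8] extend the upper bound to an unknown starting point by means of polynomial statistics. These results are the closest to ours. They concern the detection of a curve, whereas an image deformation is a surface in a four-dimensional space of point pairs, where the noise is not independent.

### 1.1. Motivation and Contribution

A simple example shows the difficulty. Take two unrelated random binary images and cut the second into $3\times3$ cells. Send each pixel of the first to a pixel of the same color in the corresponding cell. This injective Lipschitz map matches about $99.8\%$ of the pixels perfectly. With a larger Lipschitz constant one can match all of them [4]. A true correspondence with correlation $\rho=0.02$ agrees on only $51\%$ of the pixels. The best alignment therefore says little, and one might expect matching to become impossible once the descriptors are weak enough.

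*We prove that no such threshold exists when object and scene have the same dimension.* Weak descriptors cost only accuracy, and we determine this cost almost exactly (Table 1). When the scene has higher dimension, as for a contour in an image, a threshold does exist.

| Object | Lower bound on $\log R$ | Upper bound on $\log R$ |
|---|---|---|
| strings, $d=1$ | $\rho^{-2}$ | $\rho^{-2-\eta}$ |
| images, $d=2$ | $\rho^{-2}/\log(1/\rho)$ | $\rho^{-2}/\log^{1-\eta}(1/\rho)$ |
| $d\ge3$ | $\rho^{-4/d}$ | $\rho^{-4/d}$ |

Table 1. The best accuracy $R$ for small $\rho$, in the setting of Corollary 1. Constant factors are omitted, and $\eta>0$ is arbitrary.

Throughout, $|\cdot|$ denotes the Euclidean norm of a vector and the size of a set. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the parameters $d,D,L,\varepsilon,t$ introduced below, but never on $n$, $\rho$, $R$ or the deformation. We write
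$$h(\ell)=\sum_{1\le\tau\le\ell}\tau^{-d/2}.$$
This sum has order $\sqrt\ell$ for $d=1$, order $\log\ell$ for $d=2$, and order $1$ for $d\ge3$.

Section 2 describes the model, the kernel and the algorithm. Section 3 states the upper and lower bounds, Section 4 discusses their scope, and Section 5 concludes. The longer proofs are in the appendix.

## 2. Kernel Design

**Definition 1 (Elastic matching).** Let $1\le d\le D$, $L\ge1$ and $0<\rho\le1/2$. The *object* is $\Lambda=\{0,\dots,n-1\}^d$ and the *scene* is $\Gamma=\mathbb Z^D\cap[-Ln,Ln]^D$. A *deformation* is an injective $L$-Lipschitz map $\varphi:S\to\Gamma$, where $S\subseteq\Lambda$ is the set of *visible* points.

Under $\mathbb P_\varphi$, the scene descriptors $\xi_y$ are independent uniform signs. For $x\in S$, the descriptor $\zeta_x$ is $\xi_{\varphi(x)}$ times an independent sign of mean $\rho$. For $x\notin S$ it is an independent uniform sign. Under $\mathbb P_0$ all descriptors are independent uniform signs.

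We observe only $\zeta$ and $\xi$. *Recognition* means testing $\mathbb P_0$ against the laws $\mathbb P_\varphi$. *Matching* means producing an estimate $\hat\varphi$, whose error is
$$\mathrm{err}_R(\hat\varphi,\varphi)=n^{-d}\sum_{x\in S}\mathbb P_\varphi\big(|\hat\varphi(x)-\varphi(x)|>R\big).$$

In the rest of this section $D=d$. Descriptors needed outside $\Lambda$ or $\Gamma$ are drawn as fresh uniform signs.

### 2.1. Approach

Suppose that $\varphi$ is known within distance $w$ on a cube of side $r$. Summing descriptor similarities over the plausible pairs gives a squared signal-to-noise ratio of order $\rho^2(r/w)^d$. The Lipschitz bound alone gives $w\approx r$, so enlarging the context gains nothing.

However, a Lipschitz map cannot bend at every scale. At a typical scale out of $\ell$, it is affine up to a relative error $\beta\approx\ell^{-1/2}$. Over the next $\tau$ finer scales, its slope changes by only about $\beta\sqrt\tau$. Our kernel is built around these two facts.

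Fix an integer $t\ge0$ and a target accuracy $R=2^\ell$, with $\ell$ large. Let $J_0$ be the largest power of two with $4J_0\le\ell$, and put
$$T=J_0/2,\qquad \beta=A_0/\sqrt{J_0},\qquad F=\beta^{-d}h(T).$$
The constants $A_0,\dots,A_4$ and $c_0$ are fixed in Appendix A.

Let $Q=r(z+[0,1)^d)$ be a dyadic cube of side $r\ge2^{J_0}$. Sums over $Q$ run over its lattice points. For $1\le\tau\le T$, put
$$w=\beta r,\qquad r_\tau=2^{-\tau}r,\qquad w_\tau=\beta\sqrt\tau\,r_\tau,$$
and let $\mathcal N_\tau(x)$ be the dyadic cube of side $r_\tau$ containing $x$.

A *placement* of $Q$ is a pair $(b,B)\in\mathbb Z^d\times\mathbb Z^{d\times d}$. It defines the affine map $a(x)=w\,(b+B(x/r-z))$. Its *center* is $wb$, and its *window* $W$ is the set of lattice points within $A_1r$ of the center. Let $\omega(v)=\prod_i(1-|v_i|/A_2)_+$.

**Definition 2 (Multiscale context-dependent kernel).** For $x,x'\in Q$ and $y,y'\in W$, set
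$$\mathbb V(x,x',y,y')=\sum_{\tau=1}^T w_\tau^{-d}\,\mathbb 1_{\{x'\in\mathcal N_\tau(x)\}}\;\omega\Big(\frac{a(x')-a(x)-(y'-y)}{w_\tau}\Big),$$
$$k_t(x,y)=\omega\Big(\frac{a(x)-y}{w}\Big)\,\zeta_x\xi_y\sum_{x_1,\dots,x_t}\ \sum_{y_1,\dots,y_t}\ \prod_{i=1}^t\mathbb V(x,x_i,y,y_i)\,\zeta_{x_i}\xi_{y_i}.$$
The $x_i$ are distinct points of $Q\setminus\{x\}$ and the $y_i$ are distinct points of $W\setminus\{y\}$. For $t=0$ the double sum is $1$. The *subset kernel* is $K_t=\sum_{x\in Q,\,y\in W}k_t(x,y)$.

Up to normalization, $k_t$ is the degree-$t$ term of the exponential in one step of the recursion of [17]. We have removed repeated points and replaced the single neighborhood by a weighted range of scales.

### 2.2. Mercer Condition

Regard every point as carrying a descriptor, a position and $T$ neighborhoods. A point $x\in Q$ has position $a(x)$. A point $y\in W$ has position $y$ and neighborhoods $\mathcal N_\tau(y)=W$. Inserting the factor $\mathbb 1_{\{y'\in\mathcal N_\tau(y)\}}$ in $\mathbb V$ defines $k_t$ symmetrically on all finite constellations of this kind.

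**Proposition 1.** *The kernels $k_t$ and $K_t$ are positive semidefinite.*

*Proof.* The function $\omega$ is positive definite, being a multiple of the autocorrelation of a box. Hence $\mathbb V$ is a positive semidefinite kernel between the pairs $(x,x')$ and $(y,y')$. By closure under products, each summand of $k_t$ is an inner product between a feature of $(x,x_1,\dots,x_t)$ and the same feature of $(y,y_1,\dots,y_t)$. Summing these features over tuples gives feature maps for $k_t$ and $K_t$. □

### 2.3. Algorithm and Setting

A placement *fires* if $K_t^2\ge A_4\,r^dw^dF^t$. One firing is weak evidence, so we require several nearby cubes to fire coherently.

The algorithm runs in stages indexed by powers of two $J\ge J_0$. At stage $J$, let $m$ be the least power of two with $M:=m^d\ge J$. For $J\le j<2J$, a *patch* is a dyadic cube of side $m2^j$, divided into cubes $Q_i=2^j(z_i+[0,1)^d)$, $1\le i\le M$. These are listed so that consecutive cubes are adjacent. A patch has side at most $2^{3J}$.

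A *template* on a patch is a sequence of placements $(b_i,B_i)$ of its cubes such that
$$\sum_{i<M}\Big(\|b_{i+1}-b_i-B_i(z_{i+1}-z_i)\|_1+\|B_{i+1}-B_i\|_1\Big)\le A_3M, \tag{1}$$
where $\|\cdot\|_1$ is the entrywise norm. Its *anchor* is the center of its first placement. We also require that the entries of $B_1$ be at most $2^J$ in absolute value, and that all centers lie within $2^{4J-1}$ of the anchor.

A template is *accepted* if at least $c_0M$ of its placements have pairwise disjoint windows and all fire.

> **Algorithm.**
>
> *Initialization.* Set $\hat\varphi\equiv0$. Let $J_1$ be the least power of two with $2^{8J_1}>\sqrt d\,Ln$.
>
> *For* $J=J_1,J_1/2,\dots,J_0$ and each $x\in\Lambda$: on the patches containing $x$, look for an accepted template whose anchor is within $2^{8J+1}$ of $\hat\varphi(x)$. If there is one, replace $\hat\varphi(x)$ by its anchor.
>
> *Recognition.* Declare a match if stage $J_1$ finds such a template for at least $\varepsilon n^d/4$ points.

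If $J_1<J_0$, no stage is run.

## 3. Performance

### 3.1. Matching and Recognition

**Theorem 1.** *Let $D=d$, and fix $L\ge1$, $t\ge0$ and $0<\varepsilon<1/3$. There is a constant $C_*$ such that the following holds for all $n$, whenever $R=2^\ell$ satisfies $\ell\ge C_*$ and*
$$\rho^2\,\ell^{d/2}\,h(\ell)^{t/(t+1)}\ge C_*. \tag{2}$$

1. *The algorithm uses polynomially many operations in $n$, and $\mathrm{err}_R(\hat\varphi,\varphi)\le\varepsilon$ for every deformation $\varphi$.*
2. *If $n\ge R$, its decision is wrong with probability at most $\varepsilon$, both under $\mathbb P_0$ and under every $\mathbb P_\varphi$ with $|S|\ge\varepsilon n^d$.*

*Proof.* See Appendix A.

### 3.2. Comparison with All Other Methods

The next two results apply to all tests and estimators, including randomized ones, regardless of running time.

**Theorem 2.** *Let $D=d$, and fix $L\ge7+3\sqrt D$ and $0<\varepsilon<1/3$. There are constants $c_*,C_*>0$ such that the following holds whenever $R=2^\ell$ satisfies $\ell\ge C_*$ and*
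$$\rho^2\,\ell^{d/2}\,h(\ell)\le c_*. \tag{3}$$

1. *If $n\le R^2$, then for every test there is a deformation with $|S|\ge(1-\varepsilon)n^d$ for which the two error probabilities sum to at least $1-\varepsilon$.*
2. *If $n\ge R^2$, then for every estimator there is such a deformation with $\mathrm{err}_R\ge1-\varepsilon$.*

*Under the stronger condition $\rho^2\ell^{d}h(\ell)\le c_*$, the deformations can be taken with $S=\Lambda$.*

**Theorem 3.** *Let $D>d$ and $L\ge7+3\sqrt D$. There is $\rho_0>0$ such that, for $\rho\le\rho_0$, every test has error probabilities summing to at least $1-o(1)$ as $n\to\infty$, for some deformation with $S=\Lambda$.*

*Proofs.* See Appendix B.

**Corollary 1.** *Let $D=d$, $L\ge7+3\sqrt d$ and $0<\varepsilon<1/3$. Let $R(\rho)$ be the infimum of the accuracies at which, for every $n$, some estimator has error at most $\varepsilon$ on all deformations, occlusion included. Then, as $\rho\to0$, $\log R(\rho)$ obeys the bounds of Table 1.*

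*Proof.* Solve (2) and (3) for $\ell$, taking $t$ large in terms of $\eta$. □

Taking $R=n$ in Theorem 1 and $R=\sqrt n$ in Theorem 2 also identifies the weakest descriptors that permit recognition of a half-visible object. For an $n\times n$ image, the threshold is
$$\rho^2=(\log n)^{-1}(\log\log n)^{-1+o(1)}.$$

## 4. Remarks and Discussion

Binary descriptors are not essential in Theorem 1. Suppose descriptors are independent across sites, and two centered functions with values in $[-1,1]$ have covariance $\rho$ at corresponding points. Replacing each descriptor by a random sign with the corresponding mean gives Definition 1. Any known dependence between corresponding descriptors therefore suffices.

The deformation may be chosen with full knowledge of the algorithm, but it may not depend on the descriptors. The example of Section 1.1 shows why this restriction is needed.

The results have several limitations. They assume independent descriptors, which natural images do not have. The constants and the exponent of the running time are large, so the algorithm is not intended for practice. The local scores are Mercer, but we make no such claim for the final decision rule. For $d\le2$, a factor $h(\ell)^{1/(t+1)}$ separates (2) from (3). Without occlusion, we prove that $\log R$ lies between two powers of $1/\rho$, but we do not determine the exponent.

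## 5. Conclusion

On random textures, context compensates for arbitrarily weak descriptors under arbitrary injective Lipschitz deformations, provided that the object has the dimension of the scene. The reason is that a Lipschitz map is nearly affine at most scales. A multiscale form of the kernel of [17] exploits this fact almost optimally when occlusion is allowed. The exact exponent without occlusion remains open.

## Appendix A. Theorem 1 (cont.)

Put $\kappa=\varepsilon/2^{d+2}$. The constants are chosen in the order $A_1,A_2,A_3,c_0,A_4,A_0,C_*$. Since $\ell\ge C_*$, we may assume that $\beta$ is small, that $\beta r_\tau\ge1$, and that $\mathbb V\le\sum_\tau w_\tau^{-d}\le1$.

If $J_1<J_0$, then $|\varphi(x)|<2^{8J_1}\le R$ and $n<R$, so there is nothing to prove. Otherwise $2^{4J_1}\le\sqrt d\,Ln$, and all patches have side at most $n$. Those meeting $\Lambda$ lie in one dyadic cube $Q_0$ of side less than $2n$.

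### Flatness

Set $\varphi=0$ at distance at least $n$ from $[0,n]^d$. By Kirszbraun's theorem, extend $\varphi$ to a $\sqrt dL$-Lipschitz map on $\mathbb R^d$.

For a dyadic cube $Q$ of side $r$, let $a_Q$ be the best affine approximation of $\varphi$ in $L^2(3Q)$, where $3Q$ is the concentric cube of side $3r$. Let $r\,\alpha(Q)$ be the root mean square of $\varphi-a_Q$ on $3Q$. Equivalence of norms on affine maps gives $\|\nabla a_Q\|\le C$, and $|\varphi-a_Q|\le Cr$ on $3Q$.

Dorronsoro's theorem [9], in its form for Lipschitz maps [15], states that
$$\sum_{Q\subseteq Q_0}|Q|\,\alpha(Q)^2\le C_d\,\mathrm{Lip}(\varphi)^2\,|Q_0|, \tag{4}$$
where the sum is over dyadic cubes.

Let $\alpha_\tau(Q)^2$ be the mean of $\alpha(Q')^2+\|\nabla a_{Q'}-\nabla a_Q\|^2$ over the dyadic subcubes $Q'$ of side $2^{-\tau}r$. Put
$$\alpha_*(Q)^2=\alpha(Q)^2+\frac1{h(T)}\sum_{\tau=1}^T\tau^{-d/2}\,\frac{\alpha_\tau(Q)^2}{\tau}.$$

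**Lemma 1.** $\sum_{Q\subseteq Q_0}|Q|\,\alpha_*(Q)^2\le Cn^d$.

*Proof.* It suffices to show that $\sum_Q|Q|\,\alpha_\tau(Q)^2\le C\tau n^d$.

Let $\psi$ be a smooth probability density on the unit ball, let $\psi_j$ be its rescaling to radius $2^j$, and put $G_j=\nabla\varphi*\psi_j$. On a cube $Q$ of side $2^j$, the difference $G_j-\nabla a_Q=(\varphi-a_Q)*\nabla\psi_j$ has norm at most $C\alpha(Q)$. By (4), it remains to bound $\sum_j\|G_j-G_{j-\tau}\|_2^2$.

At frequency $f$,
$$|\hat\psi(2^jf)-\hat\psi(2^{j-\tau}f)|\le C\min\big(1,\ 2^j|f|,\ (2^{j-\tau}|f|)^{-1}\big).$$
The squares of these bounds sum over $j$ to at most $C\tau$. Plancherel's identity gives the bound $C\tau\|\nabla\varphi\|_2^2\le C\tau n^d$. □

### One cube

The *true placement* of $Q$ is obtained by writing $a_Q$ in the coordinates $(b,B)$ and rounding to integers. Its affine map $a$ satisfies $|a-a_Q|\le Cw$ on $Q$ and $\|\nabla a-\nabla a_Q\|\le C\beta$. Choose $A_1$ so that its window always contains $\varphi(S\cap Q)$.

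Call $Q$ *regular* if $|S\cap Q|\ge\kappa r^d/2$ and $\alpha_*(Q)^2\le4\beta^2/\kappa$.

**Lemma 2.** *Under $\mathbb P_0$, any placement fires with probability at most $C/A_4$. Under $\mathbb P_\varphi$, the true placement of a regular cube fires with probability at least a constant $p_t>0$ depending only on $t$.*

*Proof.* Fix $x,y$. The $\tau'$-th term of $\mathbb V$ has sum at most $Cr_{\tau'}^d$ over $(x',y')$, and the $\tau$-th term is at most $w_\tau^{-d}$. Hence
$$\sum_{x',y'}\mathbb V^2\le C\sum_{\tau\le\tau'}w_\tau^{-d}r_{\tau'}^d\le C\sum_\tau(r_\tau/w_\tau)^d=CF.$$
Under $\mathbb P_0$ distinct monomials are orthonormal, and each occurs at most $(t+1)!^2$ times in $K_t$. Therefore $\mathbb E_0K_t^2\le Cr^dw^dF^t$. Markov's inequality gives the first claim.

Now take the true placement of a regular cube. Passing from integrals to lattice sums changes the root mean square of a Lipschitz function by at most a constant. The mean of $|\varphi-a|^2$ over $Q$ is thus at most $Cw^2$. For $A_2$ large, the set
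$$S'=\{x\in S\cap Q:\ |\varphi(x)-a(x)|\le A_2w/2\}$$
has at least $\kappa r^d/4$ points.

There are $r^dr_\tau^d$ pairs $(x,x')$ with $x\in Q$ and $x'\in\mathcal N_\tau(x)$. By Cauchy–Schwarz, a fraction at least $(\kappa/4)^2$ of them lie in $S'\times S'$. Over all these pairs, the mean square of
$$\varphi(x')-\varphi(x)-(a(x')-a(x))$$
is at most $Cr_\tau^2(\alpha_\tau(Q)^2+\beta^2)$, as one sees by comparing with $a_{Q'}$ on each subcube $Q'$.

Put $s(x)=\sum_{x'\in S'}\mathbb V(x,x',\varphi(x),\varphi(x'))$. Since $\omega(v)\ge2^{-d}$ for $|v|\le A_2/2$, Markov's inequality gives
$$\sum_{x\in S'}s(x)\ge2^{-d}r^d\beta^{-d}\sum_{\tau=1}^T\tau^{-d/2}\Big[\frac{\kappa^2}{16}-\frac{C(\alpha_\tau(Q)^2+\beta^2)}{A_2^2\beta^2\tau}\Big]\ge c\,r^dF.$$
The last step uses regularity and a large choice of $A_2$.

Every monomial of $K_t$ has a nonnegative coefficient and has expectation $0$ or $\rho^{t+1}$. Keep only those with $x,x_i\in S'$, $y=\varphi(x)$ and $y_i=\varphi(x_i)$. Using $\mathbb V\le1$, then Jensen's inequality and the fact that $F$ is large, we obtain
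$$\mathbb E_\varphi K_t\ge2^{-d}\rho^{t+1}\sum_{x\in S'}(s(x)-t)_+^t\ge c\,\rho^{t+1}r^dF^t,$$
where the summand is $1$ if $t=0$. Consequently
$$\frac{\mathbb E_\varphi K_t^2}{r^dw^dF^t}\ge c\,(\rho^2\beta^{-d})^{t+1}h(T)^t\ge2A_4$$
by (2), when $C_*$ is large.

Finally, $K_t$ is a polynomial of degree at most $3(t+1)$ in independent signs that take each value with probability at least $1/4$. Any such polynomial $Z$ of degree $q$ satisfies $\mathbb EZ^4\le A^q(\mathbb EZ^2)^2$ with $A$ absolute [14, §10.3]. The Paley–Zygmund inequality gives $\mathbb P_\varphi(K_t^2\ge\frac12\mathbb E_\varphi K_t^2)\ge p_t$. □

### One stage

Call a patch *flat* if the mean of $\alpha_*^2$ over its cubes is at most $\beta^2$. Call it *dense* if a fraction at least $\kappa$ of its points are visible.

**The true template is accepted.** Let $x\in S$ lie in a flat, dense patch. Both $a_{Q_i}$ and $a_{Q_{i+1}}$ approximate $\varphi$ on $Q_{i+1}$. For the true placements, the $i$-th term of (1) is therefore at most
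$$C\big(1+(\alpha(Q_i)+\alpha(Q_{i+1}))/\beta\big).$$
Flatness and Cauchy–Schwarz give (1) for a suitable $A_3$. The entries of $B_1$ are at most $C/\beta\le2^J$, and all centers are within $C2^{3J}$ of $\varphi(x)$. So the true placements form a template.

At least $\kappa M/2$ cubes have visible fraction at least $\kappa/2$, and at most $\kappa M/4$ have $\alpha_*^2>4\beta^2/\kappa$. Hence at least $\kappa M/4$ are regular.

The window of a regular cube contains at least $\kappa r^d/2$ images of that cube's points. By injectivity, each window meets only a bounded number of windows of regular cubes. We can thus select $cM$ regular cubes with pairwise disjoint windows.

Their scores are independent, since each depends only on $\xi$ in its window and on the independent signs attached to its cube. By Lemma 2 and Chernoff's bound, for a suitable $c_0$ the template is accepted with probability at least $1-e^{-cJ}$.

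**False templates are rejected.** On one patch, at most $e^{CM}$ templates have their anchor within $2^{8J+2}$ of a given point. Indeed, the first placement has $2^{O(J)}$ choices. The increments in (1) form an integer vector of dimension $O(M)$ and $\ell_1$-norm $O(M)$.

Let $x\in S$, and consider a template on a patch containing $x$ whose anchor is farther than $2^{4J}$ from $\varphi(x)$. Its windows miss the images of the visible points of the patch. The descriptors it uses are then distributed as under $\mathbb P_0$, so it is accepted with probability at most $2^M(C/A_4)^{c_0M}$.

There are $J$ patches containing $x$. For $A_4$ large, with probability at least $1-e^{-J}$, none of their templates with anchor at distance in $(2^{4J},2^{8J+2}]$ from $\varphi(x)$ is accepted.

Suppose both events hold and the current estimate is within $2^{8J}$ of $\varphi(x)$. Then the stage finds a template, and the new estimate is within $2^{4J}=2^{8(J/2)}$ of $\varphi(x)$.

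### All stages

Consider the patches, over all stages, that are not dense. The maximal ones are disjoint, so together they contain at most $\kappa|Q_0|\le\varepsilon n^d/4$ visible points.

By Lemma 1, at most $Cn^d/(J\beta^2)$ points lie in no flat patch of stage $J$. The sum over the stages is at most $2Cn^d/A_0^2$, which is at most $\varepsilon n^d/4$ for $A_0$ large.

Every remaining visible point starts within $2^{8J_1}$ of its image. It ends within $2^{4J_0}\le R$, except with probability $\sum_J2e^{-cJ}\le\varepsilon/2$. Thus $\mathrm{err}_R\le\varepsilon$.

If $|S|\ge\varepsilon n^d$, at least $\varepsilon n^d/2$ such points remain. By Markov's inequality, stage $J_1$ fails to find a template for more than half of them with probability at most $2e^{-cJ_1}$. Under $\mathbb P_0$, the same union bound as above shows that each point obtains a template with probability at most $e^{-J_1}$. A match is then declared with probability at most $4e^{-J_1}/\varepsilon$. Both bounds are at most $\varepsilon$.

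Finally, $2^J\le n$ and $M=O(J)$. The numbers of templates, of subsets of placements, and of terms in $K_t$ are therefore polynomial in $n$. □

## Appendix B. Theorems 2 and 3 (cont.)

We use a random deformation with independent layers, in the spirit of [5, 12], and bound a second moment, as in [1]. Coincidences are counted by the local nondeterminism method of [6, 7]. Two further ideas are needed. Taking the deformation to be a gradient removes the dependence in the noise. Tracking the uncertainty of its *slope* gives the factor $h(\ell)$.

### The random deformation

View $\mathbb Z^d$ as a coordinate sublattice of $\mathbb R^D$. Fix an integer $\nu$ with $2^\nu>5\sqrt D$, and put $s_i=2^{i-\nu}$. Fix a smooth function $\theta$ that equals $1$ for $|x|\le2\sqrt D$ and vanishes for $|x|\ge4\sqrt D$.

Let $2^J\le n$ and $0<\beta_i\le\beta$, where $\beta$ is now a free parameter smaller than a dimensional constant. Define
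$$u=\sum_{i=0}^Ju_i,\qquad u_i(x)=\beta_is_i^2\sum_{z\in\mathbb Z^D}(\theta\,p_{i,z})(x/s_i-z).$$
The $p_{i,z}$ are polynomials of degree at most two, with independent coefficients uniform on $[-\frac12,\frac12]$. We use two properties.

- **(P1)** $\|\nabla^ku_i\|_\infty\le C\beta_i2^{(2-k)i}$ for $k=1,2,3$.
- **(P2)** For every point $x_0$ and layer $i$, some bump $\theta(\cdot/s_i-z)$ equals $1$ within distance $2^{i-\nu}$ of $x_0$ and is supported in the open ball of radius $2^i$ about $x_0$.

Let $v$ be a fixed smooth function with $\|\nabla^2v\|\le1$ and $|\nabla v|\le n$. With $\lambda=4+2\sqrt D$, put
$$U(x)=\tfrac\lambda2|x|^2+u(x)+v(x),\qquad\varphi(x)=\lfloor\nabla U(x)\rfloor,$$
$$S=\Big\{x\in\Lambda:\ \max_j\Big\|\sum_{i\ge j}\nabla^2u_i(x)\Big\|\le1\Big\}.$$
The floor is taken coordinatewise. Kolmogorov's maximal inequality and (P1) give $\mathbb P(x\notin S)\le C\sum_i\beta_i^2$. Also, $S=\Lambda$ whenever $C\sum_i\beta_i\le1$.

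**Lemma 3.** *The restriction of $\varphi$ to $S$ is a deformation. If two realizations satisfy $\varphi(X)=\varphi'(X)$ for a set $X\subseteq S\cap S'$, then $\varphi=\varphi'$ on $X$.*

*Proof.* Let $x\in S$, $x'\in\mathbb R^D$ and $r=|x'-x|$. By (P1), a layer with $2^i\ge r$ contributes $\nabla^2u_i(x)(x'-x)+O(\beta r^22^{-i})$ to $\nabla u(x')-\nabla u(x)$. Any other layer contributes $O(\beta2^i)$. Hence
$$|\nabla(u+v)(x')-\nabla(u+v)(x)|\le(2+C\beta)r\le3r. \tag{5}$$
On $S$, the map $\varphi$ therefore multiplies distances by a factor between $\lambda-3-\sqrt D>0$ and $\lambda+3+\sqrt D\le L$. Its coordinates are at most $\lambda n+2n+1\le Ln$ in absolute value.

Integrating (5) along a segment gives
$$U(x')\ge U(x)+\langle\nabla U(x),x'-x\rangle+\tfrac{\lambda-3}2r^2.$$
Since $(\lambda-3)/2>\sqrt D$, every lattice point $x'\ne x$ satisfies
$$U(x')>U(x)+\langle\varphi(x),x'-x\rangle .$$

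Suppose $\varphi'(\pi x)=\varphi(x)$ for a nontrivial permutation $\pi$ of $X$. Summing the last inequality with $x'=\pi x$ over the points moved by $\pi$ gives
$$\sum_{x\in X}\langle\varphi(x),x\rangle>\sum_{x\in X}\langle\varphi'(x),x\rangle.$$
Exchanging the two realizations gives the reverse inequality, a contradiction. □

### Unpredictability

Let $X\subseteq\Lambda$ and $x\in\Lambda\setminus X$. The gradient $\nabla u$ is a linear function of the coefficients. Let $\sigma(x,X)$ be the largest $\sigma$ with the following property: for each coordinate vector $e$, some change of the coefficients, of Euclidean norm at most one, moves $\nabla u(x)$ by $\sigma e$ and leaves $\nabla u$ unchanged on $X$.

**Lemma 4.** *We have*
$$\sum_{x\in\Lambda\setminus X}\big(\sqrt2/\sigma(x,X)\big)^D\le F_0+|X|F_1$$
*in each of the following cases.*

- *(a) $D=d$ and $\beta_i=\beta$, with $F_0=C\beta^{-d}(n2^{-J})^d$ and $F_1=C\beta^{-d}h(J+1)$.*
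- *(b) $D>d$ and $\beta_i=\beta(i+1)^{-2}$, with $F_0=C\beta^{-D}n^d2^{-JD}(J+1)^{2D}$ and $F_1=C\beta^{-D}$.*

*Proof.* Let $r=r(x)$ be the distance from $x$ to $X$, which is infinite if $X$ is empty. If $2^i\le r$, change the linear part of the polynomial on the bump that (P2) provides at $x$. This gives
$$\sigma(x,X)\ge c\beta_i2^i. \tag{6}$$
Taking $i=J$ shows that the points with $r\ge2^{J+1}$ contribute at most $F_0$.

Every other point has a *scale* $j\in[0,J]$, defined by $2^j\le r<2^{j+1}$. At most $C|X|2^{jd}$ points have scale $j$. In case (b), their total contribution is at most
$$C|X|\beta^{-D}\sum_j2^{j(d-D)}(j+1)^{2D},$$
and the series converges. It remains to treat case (a).

*A better bound on $\sigma$.* Let $x_1\in X$ be nearest to $x$. Let $g=g(x)$ be the least positive integer for which one of the following holds:

- $j-g<0$ or $j+g>J$;
- some point of $X$ is at distance in $[2^{j-g},2^{j+g}]$ from $x_1$.

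Thus $g\le J+1$. We claim that
$$\sigma(x,X)\ge c\beta r\sqrt g. \tag{7}$$
For $g\le2\nu+2$ this follows from (6).

Otherwise put $g'=g-\nu-1\ge g/2$. Each point of $X$ is either *near*, at distance less than $2^{j-g+1}$ from $x_1$, or *far*, at distance more than $2^{j+g-1}$. Choose a symmetric orthogonal matrix $H$ with $H(x-x_1)=re$, and let
$$q(y)=\tfrac\beta2\langle H(y-x_1),y-x_1\rangle.$$

In each of the $g'$ layers $j+\nu+1,\dots,j+g-1$, add $q$ times the bump that (P2) provides at $x_1$. In each of the $g'$ layers $j-g'+1,\dots,j$, subtract the corresponding function. Each layer requires a change of coefficients of norm $O(1)$, so the total change has norm $O(\sqrt{g'})$.

Around near points all these bumps equal one, and the changes cancel. Around far points they all vanish. Around $x$ the added bumps equal one and the subtracted bumps vanish. So $\nabla u(x)$ moves by $g'\beta re$, which proves (7).

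*Points with small $g$ are rare.* We claim that, for every integer $\tau\ge1$,
$$\sum_{x:\ g(x)\le\tau}r(x)^{-d}\le C|X|\tau. \tag{8}$$
Each scale contributes at most $C|X|$. This accounts for the scales $j<\tau$ and $j>J-\tau$.

For the other scales, choose nested sets $X_s$, indexed by $s\in2^{\mathbb Z}$, such that $X_s$ is a maximal $s$-separated subset of $X$ containing $X_{2s}$. Fix $j$, and put $s=2^{j-\tau-2}$ and $s'=2^{j+\tau+1}$.

If $x$ has scale $j$ and $g(x)\le\tau$, some $x_2\in X$ satisfies $4s\le|x_2-x_1|\le s'/2$. Choose $y_1,y_2\in X_s$ within $s$ of $x_1,x_2$. They are distinct and less than $s'$ apart, so they do not both belong to $X_{s'}$.

Hence $y_1$ either lies in $X_s\setminus X_{s'}$, or is a point of $X_{s'}$ within $s'$ of that set. Since $X_{s'}$ is $s'$-separated, there are at most $C(|X_s|-|X_{s'}|)$ possibilities for $y_1$. Each accounts for at most $C$ in (8), because $|x-y_1|\le2^{j+2}$. The sum over $j$ telescopes to at most $C(2\tau+3)|X|$, which proves (8).

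By (8) and summation by parts,
$$\sum_xr(x)^{-d}g(x)^{-d/2}\le C|X|\,h(J+1).$$
Together with (7), this proves case (a). □

Let $\bar{\mathbb P}_v$ be the average of $\mathbb P_\varphi$ over the coefficients of $u$.

**Lemma 5.** *If $\rho^2F_1\le1/2$, then $\mathbb E_0\big(d\bar{\mathbb P}_v/d\mathbb P_0\big)^2\le\exp(2\rho^2F_0)$.*

*Proof.* The likelihood ratio of $\mathbb P_\varphi$ is $\prod_{x\in S}(1+\rho\,\zeta_x\xi_{\varphi(x)})$. Under $\mathbb P_0$, the expected product of two such ratios is the sum of $\rho^{2|X|}$ over the sets $X\subseteq S\cap S'$ with $\varphi(X)=\varphi'(X)$. By Lemma 3, the second moment is therefore at most
$$\sum_{X\subseteq\Lambda}\rho^{2|X|}\,\mathbb P(\varphi=\varphi'\text{ on }X),$$
where $\varphi,\varphi'$ are independent.

Ball's theorem [3] states that a central section of codimension $m$ of a unit cube has volume at most $2^{m/2}$. By Brunn–Minkowski, other sections are no larger than the parallel central one. The image of the uniform law on the cube under a matrix $E$ with $m$ independent rows thus has density at most $2^{m/2}/\sqrt{\det EE^{\top}}$.

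Apply this to the map from the coefficients to $(\nabla u(x_1),\dots,\nabla u(x_k))$, for distinct $x_1,\dots,x_k$. The number $\sqrt{\det EE^\top}$ is the product of the distances from each row to the span of the earlier rows. For each of the $D$ rows belonging to $x_i$, this distance is at least $\sigma_i=\sigma(x_i,\{x_1,\dots,x_{i-1}\})$.

Given $\varphi'$, a coincidence at all the $x_i$ confines the image to a unit cube. Its probability is therefore at most $\prod_i(\sqrt2/\sigma_i)^D$. Summing over $x_k,\dots,x_1$ in turn with Lemma 4 bounds the second moment by
$$\sum_{k\ge0}\frac{\rho^{2k}}{k!}\prod_{i=0}^{k-1}(F_0+iF_1)=(1-\rho^2F_1)^{-F_0/F_1}\le e^{2\rho^2F_0}.\qquad\square$$

### Proof of Theorem 3

Use case (b), with $v=0$, $J=\lfloor\log_2n\rfloor$ and $\beta$ a small constant. Then $S=\Lambda$, $F_1$ is a constant, and $F_0\to0$. For $\rho^2\le1/(2F_1)$, Lemma 5 shows that the total variation distance between $\bar{\mathbb P}_v$ and $\mathbb P_0$ tends to zero. □

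### Proof of Theorem 2

Use case (a), with $J=\lfloor\min(\log_2n,2\ell)\rfloor$ and $\beta=c_1/\sqrt\ell$. Choose $c_1$ so that $\mathbb P(x\notin S)\le\varepsilon^2/2$. For the statement without occlusion, take $\beta=c_1/\ell$ instead, with $c_1$ small enough that $S=\Lambda$. In either case the hypothesis gives
$$\rho^2\beta^{-d}h(J+1)\le Cc_*,$$
so Lemma 5 applies when $c_*$ is small.

*Recognition.* Take $v=0$. If $n\le R^2$, then $n2^{-J}\le2$ and $\rho^2F_0\le Cc_*$. For small $c_*$, the law $\bar{\mathbb P}_v$ is within $\varepsilon/2$ of $\mathbb P_0$ in total variation. By Markov's inequality, $|S|<(1-\varepsilon)n^d$ has probability at most $\varepsilon/2$. This proves part 1.

*Matching.* Now let $n\ge R^2$, so that $J=\lfloor2\ell\rfloor$. Let $\vartheta$ be smooth, supported in $(0,1)^d$, and equal to $1$ on a slightly smaller concentric cube. For independent $\Theta_z$ uniform on $[0,1]^d$, put
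$$v(x)=c_24^J\sum_z\vartheta(2^{-J}x-z)\,\langle\Theta_z,2^{-J}x-z\rangle.$$
Choose $\vartheta$ so that, for large $\ell$, the rescaled smaller cubes cover all but $\varepsilon n^d/4$ points of $\Lambda$. Then choose $c_2$ so that $v$ satisfies the required derivative bounds. On the smaller cube indexed by $z$, we have $\nabla v=c_22^J\Theta_z$.

Let $I_z$ be the mutual information between $\Theta_z$ and the data. Independence of the $\Theta_z$ and Lemma 5 give
$$\sum_zI_z\le I(\Theta;\text{data})\le\mathbb E\,\mathrm{KL}(\bar{\mathbb P}_v\,\|\,\mathbb P_0)\le2\rho^2F_0\le(n2^{-J})^d. \tag{9}$$

Suppose $x$ lies in the smaller cube indexed by $z$ and $|\hat\varphi(x)-\varphi(x)|\le R$. Since $|\nabla u|\le C\beta2^J$, the vector $\Theta_z$ then lies in a ball of radius $C(\beta+2^{-\ell})$ determined by $\hat\varphi(x)$. The volume $\delta$ of this ball tends to zero as $\ell\to\infty$. By Fano's inequality, the event has probability at most
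$$\frac{I_z+\log2}{\log(1/\delta)}.$$

Each cube contains at most $2^{Jd}$ points. By (9), the expected fraction of $\Lambda$ located within $R$ is at most $\varepsilon/4+2/\log(1/\delta)$. This is at most $\varepsilon/2$ when $\ell\ge C_*$.

The expected occluded fraction is also at most $\varepsilon/2$. The average of $\mathrm{err}_R$ over the random deformation is therefore at least $1-\varepsilon$. Some deformation attains this bound, and it necessarily has $|S|\ge(1-\varepsilon)n^d$. □
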